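# Interpreting Wide Neural Networks on the Fly: One Pass Is Optimal

Claude

*Autonomous unpublished manuscript*

## Abstract

Which $k$ of the $N$ parts of an input make a neural network most confident in a label? Elenberg, Dimakis, Feldman and Karbasi [2017] answered this question in practice with a streaming algorithm, but their guarantees concern weakly submodular functions and do not apply to a network. We determine how well the problem can be solved for infinitely wide, fully connected networks with Gaussian weights. The answer is the number $R=\int_0^1\sqrt{\xi'(t)}\,dt$, where $\xi$ is the normalized kernel of the network. One pass with $O(k)$ memory and $O(N)$ evaluations achieves approximation ratio $R-\varepsilon$. No algorithm with $(N/k)^{o(1)}$ passes and $k(N/k)^{o(1)}$ memory beats $R$. For $k\le N^{1-\Omega(1)}$, no algorithm making polynomially many adaptive value or gradient queries beats $R$ by more than a constant factor, independent of the network. Both impossibility results allow unlimited computation. For ReLU networks of depth $L$ we show that $R=\Theta(L^{-1/2})$, whereas one-pass greedy selection by ordinary marginal values achieves only $\Theta(L^{-1})$.

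## 1 Introduction

Suppose that an image is cut into $N$ segments. For a set $S$ of segments, let $f(S)$ be the score that a classifier gives to a label when everything outside $S$ is erased. A set of size $k$ with a high score explains the label. Elenberg et al. [2017] introduced this formulation and maximized $f$ with a one-pass algorithm, STREAK. On Inception V3 they obtained explanations comparable to those of LIME [Ribeiro et al., 2016] in about a tenth of the time.

Their theory does not account for this success. It requires a monotone, weakly submodular objective, and they point out that the objective defined by a network need not even be monotone. Thus it is unclear why one pass should find a good explanation. It is also unclear how much one could gain from further passes, from many more queries, or from gradients.

Without some assumption on the network there is nothing to prove, since a black box can hide a single good set. We use the standard mathematical model of a large network, namely the infinite-width limit with Gaussian weights. Depth and activation enter this model through a convex function $\xi\colon[0,1]\to[0,1]$, defined in Section 3. We show that the explanation problem is governed by
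$$R(\xi)=\int_0^1\sqrt{\xi'(t)}\,dt .$$
We prove the following.

- **An exact limit for streaming.** No algorithm with $(N/k)^{o(1)}$ passes that stores $k(N/k)^{o(1)}$ segments has ratio above $R+o(1)$. This holds even if it chooses the stream order and remembers every value it has seen (Theorem 4.1). The memory bound is sharp (Proposition 5.3).
- **A limit for all query algorithms.** For $k\le N^{1-\Omega(1)}$, polynomially many adaptive queries give ratio $O(R)+o(1)$, with a constant that does not depend on the network (Theorem 4.2). Queries may be values or gradients at arbitrary images, so the bound covers LIME and integrated gradients [Sundararajan et al., 2017].
- **A matching algorithm.** PADDED GREEDY is deterministic and makes one pass in any order. It achieves $R-\varepsilon-o(1)$ with $O(k)$ stored segments and $O(N)$ evaluations (Theorem 5.1).
- **The effect of depth.** As the depth $L$ grows, $R$ stays bounded below in the ordered phase, decays polynomially on the edge of chaos, and decays exponentially in the chaotic phase (Theorem 6.1).

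In particular, for deep ReLU networks the best explanation is far better than anything one pass finds, but it is equally out of reach of every polynomial-query method. The results also hold for two kinds of trained networks (Section 6.2).

## 2 Related Work

**Streaming.** STREAK builds on the submodular algorithm of Badanidiyuru et al. [2014]. For monotone submodular functions in random order, the ratio $1-1/e-\varepsilon$ was later reached by Agrawal et al. [2019] and Liu et al. [2021]. These results need diminishing returns. Choosing one element per window is a familiar device from secretary problems [Bateni et al., 2013]. Hassidim and Singer [2017] average over auxiliary sets to suppress noise.

**Explanations.** Small sufficient subsets were studied further by Carter et al. [2019], and are hard to approximate in the worst case [Wäldchen et al., 2021]. Blanc et al. [2021] give guarantees in terms of the certificate complexity of the model. Bassan et al. [2026] and Refaeli et al. [2026] treat neural additive models. We know of no earlier tight approximation ratio for deep networks.

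**Gaussian optimization.** The closest work comes from probability, and the form of $R$ originates there. Addario-Berry and Maillard [2020] showed that the same integral is the query threshold of the continuous random energy model. That model lives on a tree, so the order of decisions is fixed. When $\xi(t)=t^d$, our problem is a version of the largest average subtensor problem, and $R=2\sqrt d/(d+1)$. This ratio is achieved by the incremental greedy procedure [Gamarnik and Li, 2018; Hegade and Kızıldağ, 2025], and Bhamidi et al. [2025] proved it optimal for online algorithms, whose choices are irrevocable.

Section 5.1 is that greedy procedure for general $\xi$, and Section 5.2 implements it with black-box access. Our main technical contributions are the two impossibility results, which allow algorithms to revisit elements and revise their choices.

Feige et al. [2020] and Alweiss et al. [2021] bound the size of the cliques that can be found with few edge queries. We borrow from them the idea of describing a solution by its position in the transcript. Proposition 5.3 follows the greedy-then-exhaustive strategy of Feige et al. For general Gaussian processes on large domains, Wüthrich et al. [2021] give guarantees that are worst case over the kernel, while ours are tight up to a constant for each kernel.

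**Wide networks.** The Gaussian limit is due to Neal [1996], Lee et al. [2018] and Matthews et al. [2018]. Its kernels were computed by Cho and Saul [2009] and Daniely et al. [2016]. Their behavior at large depth was studied by Poole et al. [2016] and Hayou et al. [2019], and linked to branching processes by Liang and Tran-Bach [2022].

## 3 Preliminaries

The pixels of an image in $\mathbb R^n$ are partitioned into a set $\mathcal N$ of $N$ segments. Let $x_i$ be the image with everything outside segment $i$ set to zero. We assume that all $x_i$ have the same norm, which we take to be $1$. This is automatic for $\pm1$ features and one-hot tokens. The network receives the normalized masked image
$$x_S=|S|^{-1/2}\sum_{i\in S}x_i .$$

Consider a fully connected network with $L$ hidden layers, a nonconstant Lipschitz activation $\phi$, independent Gaussian weights and biases, and no bias in the first layer. Scale it so that pre-activations have variance $1$ on unit inputs. As the widths grow, its logit converges to a centered Gaussian process with covariance $K(\langle y,z\rangle)$. Here $K$ is the $L$-fold composition of
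$$\kappa(t)=s_b^2+s_w^2\,\mathbb E[\phi(X)\phi(Y)],\qquad \kappa(1)=1,$$
where $s_b^2,s_w^2$ are the bias and weight variances and $X,Y$ are standard Gaussians with correlation $t$ [Lee et al., 2018; Matthews et al., 2018].

Both $\kappa$ and $K$ are power series with nonnegative coefficients and finite derivative at $1$ [Daniely et al., 2016]. Put $\xi=(K-K(0))/(1-K(0))$. Up to a positive factor and an additive term common to all inputs, the logit has the following form.

**Definition 3.1 (Wide Network).** Let $\xi(t)=\sum_{d\ge1}a_dt^d$, where $a_d\ge0$, $\xi(1)=1$ and $\bar d\triangleq\xi'(1)<\infty$. The wide network with profile $\xi$ is
$$F(y)=\sum_{d\ge1}\sqrt{a_d}\,\langle G_d,y^{\otimes d}\rangle,\qquad \|y\|=1,$$
where the tensors $G_d$ have independent standard Gaussian entries.

Our problem is to maximize $f(S)=F(x_S)$ subject to $|S|=k$. A set chosen without looking at the network has expected value $0$, so $f$ measures the gain over an uninformed explanation. Marginal values of $f$ are centered Gaussians, so $f$ is far from monotone.

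**Definition 3.2 (Approximation Ratio).** An algorithm with output $S$ has ratio $\mathbb E[f(S)]/\mathbb E[f(OPT)]$, where $OPT$ is the best set of size $k$. Expectations are over the network and any randomness in the algorithm and the stream.

In asymptotic statements $\xi$ is fixed, while $k\to\infty$ and $\lambda\triangleq\ln(N/k)\to\infty$. Since $\xi'\le\bar d$ and $\int_0^1\xi'=1$, we have $\bar d^{-1/2}\le R\le1$. We write $E_w=(1+o(1))\sqrt{2\ln w}$ for the expected maximum of $w$ independent standard Gaussians.

**Lemma 3.1.** $\mathbb E[f(OPT)]=(1+o(1))\sqrt{2k\lambda}$.

For nonempty $A\subseteq\mathcal N$, the *block* $A$ consists of the tensor entries whose pixel indices meet exactly the segments in $A$. Distinct blocks are independent. For $|S|=k$, expanding $x_S^{\otimes d}$ gives
$$f(S)=\sum_{\varnothing\ne A\subseteq S}Z_A,\qquad Z_A=\sum_d\sqrt{\frac{a_d}{k^d}}\sum_{\substack{(i_1,\dots,i_d):\\ \{i_1,\dots,i_d\}=A}}\langle G_d,x_{i_1}\otimes\dots\otimes x_{i_d}\rangle .\tag{1}$$
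The Gaussian $Z_A$ depends only on block $A$, and its variance $v_{|A|}$ has a simple meaning. Form a *random tuple from $S$* by drawing a length $d$ with probability $a_d$ and then $d$ independent uniform elements of $S$. Then $v_{|A|}$ is the probability that the set of entries equals $A$.

For $|T|=l-1<k$ and $i\notin T$, define the *gain*
$$g(i\mid T)=\sum_{B\subseteq T}Z_{B\cup\{i\}},\qquad\text{whose variance is}\qquad \sigma_l^2=\xi\!\left(\tfrac lk\right)-\xi\!\left(\tfrac{l-1}k\right).$$
The gains along any ordering of a $k$-set $S$ sum to $f(S)$.

**Observation 3.2.** We have $0<\sigma_1\le\dots\le\sigma_k\le\sqrt{\bar d/k}$ and $R\le k^{-1/2}\sum_l\sigma_l\le R+k^{-1/2}$.

**Complete proofs appear in the Appendix.**

## 4 Impossibility Results

### 4.1 Algorithms with small memory

A *$(p,M)$-algorithm* works in steps. One segment arrives in each step, and no segment arrives more than $p$ times. The algorithm may evaluate $F$ on any inputs supported on the stored segments and the arriving one. It then keeps at most $M$ of these segments.

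The arrival order is either independent of the network or chosen adaptively by the algorithm. The algorithm may remember all answers, compute without limit, and output any $k$ segments, stored or not. Every $p$-pass streaming algorithm that stores $M$ elements is of this kind.

**Theorem 4.1.** *Let $\mu\ge0$ be a constant. Every randomized $(p,M)$-algorithm with $pM\le k(N/k)^{\mu+o(1)}$ has approximation ratio at most $R+\sqrt\mu+o(1)$.*

*Proof (Sketch).* If the algorithm committed to its elements one at a time, the $l$-th would gain about $\sigma_l\sqrt{2\lambda}$ at best. The difficulty is that it never has to commit.

We recover an order of commitment after the fact. Choose a constant number of *witnesses* from the output, and mark a segment when it is first in memory during the arrival of a witness. For almost every block inside the output, all but at most one of its elements are marked before the block is seen. Thus the order of marking behaves like an order of commitment. It can be specified by naming the witnesses and some memory positions, and there are only $e^{(\mu+o(1))k\lambda}$ such descriptions. Gaussian concentration pays for a union bound over them. ∎

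For $k=N^{o(1)}$, the case $\mu=0$ includes forward selection, which makes $k$ passes, and swap-based local search run for $N^{o(1)}$ passes.

### 4.2 Algorithms with few queries

We now remove all restrictions on memory and access. A *linear query* is a sequence of tensors $h=(h_d)_{d\ge1}$ with $\sum_d\|h_d\|^2<\infty$. Its answer is $G(h)=\sum_d\langle G_d,h_d\rangle$. The value of $F$ at any input is one linear query, and a gradient is at most $n$ of them.

**Theorem 4.2.** *There is an absolute constant $C$ such that, for every $\xi$, $k$ and $N\ge3$, the output of any randomized algorithm making $Q\ge 1$ adaptive linear queries satisfies*
$$\mathbb E[f(S)]\le C\sqrt{k\ln(QN)}\,\Big(R+k^{-1/4}+(\ln N)^{-1/2}\Big).$$
*In particular, if $k\le N^{1-\beta}$ and $Q\le N^\alpha$ for constants $\alpha,\beta>0$, its ratio is at most $C\sqrt{(\alpha+1)/\beta}\cdot R+o(1)$.*

*Proof (Sketch).* Consider the part of $F$ whose degree is about $D$. An entropy argument shows that any $Q$ linear queries capture a constant fraction of its variance on only about $(QN)^{O(k/D)}$ sets. Adaptivity lets the algorithm decide which sets these are, but it must decide before seeing the answers. We therefore split the variance of each set into dyadic levels and number the sets in the order in which they reach each level. This bounds the contribution of degree $D$ by $O(\sqrt{(k/D)\ln(QN)})$ standard deviations. The sum over dyadic $D$ is controlled by $R$. ∎

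## 5 Streaming Algorithms

### 5.1 Algorithm with access to the gains

Suppose first that gains can be queried. Cut the stream into $k$ windows of $w$ segments, and take from each window the segment with the largest gain. The gains in window $l$ are independent Gaussians of variance $\sigma_l^2$. The expected value of the output is therefore $E_w\sum_l\sigma_l$, which gives ratio $R-o(1)$.

### 5.2 Algorithm without access to the gains

The gain $g(i\mid S)$ differs from the marginal value $f(S\cup\{i\})-f(S)$. The marginal value measures the effect of $i$ on the current, nearly empty image. The gain measures its average effect once the explanation has grown to size $k$. We estimate it by padding the current set to size $k$ in $m$ disjoint ways.

**Algorithm 1.** PADDED GREEDY$(f,k,m)$

1. Store the first $mk$ segments as $m$ lists $P_1,\dots,P_m$ of length $k$. Write $P_a[r]$ for the first $r$ elements of $P_a$.
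2. Let $S\leftarrow\varnothing$ and $w\leftarrow\lfloor N/k\rfloor-m$.
3. For $l=1,\dots,k$, read the next $w$ segments and add to $S$ the one maximizing
$$\mathrm{score}(i)=\frac1m\sum_{a=1}^m f\big(S\cup\{i\}\cup P_a[k-l]\big).$$
4. Return $S$.

**Theorem 5.1.** *Let $1\le m<\lfloor N/k\rfloor$. PADDED GREEDY makes one pass, stores at most $(m+1)k$ segments, and evaluates $f$ at most $mN$ times. For every stream order independent of the network,*
$$\mathbb E[f(S)]\ge\sqrt k\,E_w\Big(R-\sqrt{\bar d/m}\Big)\qquad\text{and}\qquad \operatorname{Var}[f(S)]\le1 .$$
*Thus $m=\lceil\bar d/\varepsilon^2\rceil$ gives ratio at least $R-\varepsilon-o(1)$.*

Letting $m$ grow slowly gives ratio $R-o(1)$ without any knowledge of $\xi$, which matches Theorem 4.1. Since $f(OPT)$ also has variance at most $1$, the guarantee holds for the realized network with probability $1-o(1)$. It then holds for $F$ and $-F$ simultaneously, and so for whichever of two labels the network predicts.

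### 5.3 The roles of padding and memory

Selecting by ordinary marginal values, the quantity that STREAK thresholds, already gives a constant ratio for each fixed network. Section 6.1 shows that this constant can be much smaller than $R$.

**Proposition 5.2.** *With no pads and $\mathrm{score}(i)=f(S\cup\{i\})$, the ratio of Algorithm 1 converges to*
$$\bar d^{-1/2}\sum_d a_d\frac{2d}{d+1}\ \in\ \big[\bar d^{-1/2},\,2\bar d^{-1/2}\big].$$

The next result shows that the memory regime in which $R$ is optimal cannot be enlarged by any polynomial factor. Its algorithm uses exhaustive search.

**Proposition 5.3.** *If $\xi$ is not linear, then for every $\mu>0$ some one-pass algorithm storing $O(k(N/k)^\mu)$ segments has ratio at least $R+c-o(1)$, where $c=c(\xi,\mu)>0$.*

## 6 Applications

### 6.1 Deep networks

A network is called *ordered* if $\kappa'(1)<1$, *on the edge of chaos* if $\kappa'(1)=1$, and *chaotic* if $\kappa'(1)>1$. The standard ReLU network without biases has $\kappa'(t)=1-\arccos(t)/\pi$ [Cho and Saul, 2009], so it lies on the edge.

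**Theorem 6.1.** *Fix a non-affine $\kappa$, and let $R_L$ and $\bar d_L$ be the values of $R$ and $\bar d$ at depth $L$. As $L\to\infty$:*

1. *In the ordered phase, $R_L=\Theta(1)$.*
2. *On the edge of chaos with $\kappa'''(1)<\infty$, $R_L=\Theta(\ln L/\sqrt L)$ and $\bar d_L=\Theta(L)$.*
3. *For ReLU without biases, $R_L=\Theta(1/\sqrt L)$ and $\bar d_L=\Theta(L^2)$.*
4. *In the chaotic phase, $R_L=e^{-\Theta(L)}$.*

For ReLU networks, padding thus improves the ratio from $\Theta(1/L)$ to $\Theta(1/\sqrt L)$. For $k\le N^{1-\Omega(1)}$, Theorem 4.2 shows that a ratio independent of depth requires $N^{\Omega(L)}$ queries. In the chaotic phase the exponent itself must be exponential in $L$.

### 6.2 Trained networks

In the experiment of Elenberg et al., a final layer is trained on top of existing features. Suppose that the last layer of a wide network is fitted by gradient descent on the squared loss, on any fixed set of inputs. Suppose also that the targets come from an independent teacher network of the same architecture.

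The trained network is then a sample from the posterior [Matthews et al., 2017]. Its Gaussian coefficients agree with the teacher's on the span of the training features, and with their initial values on the orthogonal complement. They are therefore again standard Gaussian. All our results hold verbatim for an explainer that accesses only this network, whatever the number of examples.

The next statement allows arbitrary labels.

**Proposition 6.2.** *Suppose that the law of the network has Kullback–Leibler divergence $\Delta=o(k\lambda)$ from that of Definition 3.1. Then Lemma 3.1 and the approximation ratios in Theorems 4.1, 4.2 and 5.1 remain valid.*

For example, take the Bayesian posterior under a logistic likelihood $\mathcal L\le1$ on $n_0$ arbitrarily labeled examples. It has $\Delta\le-\ln\mathbb E[\mathcal L]\le\mathbb E[-\ln\mathcal L]=O(n_0)$.

## 7 Conclusions

For wide networks, one pass finds explanations that are asymptotically as good as those of any algorithm with nearly linear memory in $k$ and subpolynomially many passes. They are also within a constant factor of those of any polynomial-query algorithm. The ratio is an explicit function of the kernel.

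These are average-case results for infinitely wide, fully connected networks and segments of equal norm. They do not cover convolutional networks or learned features, and so do not apply to Inception V3 itself. Extending them in either direction is open. So is the exact ratio attainable with $N^\alpha$ queries, which we determine only up to a factor depending on $\alpha$ and $\beta$.

## A Appendix

Call $X$ *$\sigma$-subgaussian* if $\mathbb E e^{\theta X}\le e^{\theta^2\sigma^2/2}$ for all real $\theta$. We use four standard facts. For the first three, see Boucheron et al. [2013]. The fourth follows by repeated conditioning.

- **(F1)** If $\mathbb E e^{\theta X}\le r\,e^{\theta^2\sigma^2/2}$ for all $\theta>0$, then $\mathbb EX\le\sigma\sqrt{2\ln r}$. This applies to the maximum of $r$ variables that are each $\sigma$-subgaussian.
- **(F2)** The maximum of finitely many jointly Gaussian variables of variance at most $1$, minus its mean, is $1$-subgaussian.
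- **(F3)** (Sudakov–Fernique.) If centered Gaussian vectors satisfy $\mathbb E(X_s-X_t)^2\ge\mathbb E(Y_s-Y_t)^2$ for all $s,t$, then $\mathbb E\max X\ge\mathbb E\max Y$.
- **(F4)** If each of finitely many variables $\eta_t$ is, given the past, a centered Gaussian of variance $s_t^2$, then $\mathbb E\exp\big(\sum_t\eta_t-\frac12\sum_ts_t^2\big)=1$.

### A.1 Proofs of Lemma 3.1 and Observation 3.2

**Lemma A.1.** *Let $Y$ be a centered Gaussian process on $[w]^r$. Suppose that indices agreeing in exactly $j$ coordinates have covariance $c(j)$, where $c$ is convex and $c(0)=0$. Then $\mathbb E\max Y\ge\sqrt{r\,c(r)}\,E_w$.*

*Proof.* Take independent standard Gaussians $\eta_{a,i}$. The process $\sqrt{c(r)/r}\sum_{a\le r}\eta_{a,i_a}$ has the same variance as $Y$ and covariance $(j/r)c(r)\ge c(j)$. Its expected maximum is $\sqrt{r\,c(r)}\,E_w$. Now apply (F3). ∎

Apply this lemma to the sets with one element from each of $k$ disjoint windows, with $c(j)=\xi(j/k)$. It gives $\mathbb Ef(OPT)\ge\sqrt k\,E_{\lfloor N/k\rfloor}$. Conversely, (F1) gives $\mathbb Ef(OPT)\le\sqrt{2\ln\binom Nk}\le\sqrt{2k(\lambda+1)}$. This proves Lemma 3.1.

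The first part of Observation 3.2 holds because $\xi$ is convex and strictly increasing. By Cauchy–Schwarz, $\int_{(l-1)/k}^{l/k}\sqrt{\xi'}\le\sigma_l/\sqrt k$. Since $\xi'$ is nondecreasing, $\sigma_l/\sqrt k\le\int_{l/k}^{(l+1)/k}\sqrt{\xi'}$ for $l<k$. Summing and using $\sigma_k\le1$ proves the second part. ∎

### A.2 Proof of Theorem 4.1

Fix all randomness other than the network, so that the algorithm is deterministic. We may assume $pM\ge k$.

We strengthen the algorithm by revealing, in each step, every block contained in the union of the stored set and the arriving segment. These blocks determine all permitted queries. We reveal them one at a time. Given the transcript so far, the unrevealed blocks are independent and have their original laws.

All subsets of the stored set have already been revealed. Hence, when a block $A$ is first revealed, one of its elements is arriving and the others are stored.

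Fix an integer $u\le k$, and put $\delta=\bar d/\sqrt u$. Consider any set $U$ of $u$ segments, called witnesses. Whenever a witness arrives, we *mark* all stored segments before revealing the blocks of that step. Marks are permanent. The *marked list* orders the marked segments by their time of first marking, with ties broken by a fixed rule. It has length at most $upM$.

A revealed block is *bad for $U$* if at least two of its elements are unmarked when it is revealed.

**Lemma A.2.** *For every transcript with output $S$, there is a witness set $U\subseteq S$ such that the blocks $A\subseteq S$ that are bad for $U$ have total variance $\sum v_{|A|}\le\delta$.*

*Proof.* For $j\in S$, list the elements of $S\setminus\{j\}$ that arrive while $j$ is stored, in order of their first such arrival. Call the pair $(j,i)$ *early* if $i$ is in this list and no witness occurs in the list at or before $i$.

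Choose $U\subseteq S$ uniformly at random. It avoids $r$ given elements with probability at most $(1-u/k)^r$. The expected number of early pairs is therefore at most $k\sum_{r\ge1}(1-u/k)^r\le k^2/u$. Fix a $U$ with at most this many.

Suppose that $A\subseteq S$ is bad and is revealed on the arrival of $i$. Then some $j\in A\setminus\{i\}$ is stored and unmarked at that time, so $(j,i)$ is early. Thus the total variance of the bad blocks is at most the probability that a random tuple from $S$ contains an early pair.

Two given positions of the tuple form an early pair with probability at most $1/u$. So this probability is at most
$$\sum_da_d\min\{1,d^2/u\}\le\sum_d a_d\,d/\sqrt u=\delta .\qquad∎$$

From now on, $S$ is the output and $U$ is a witness set given by Lemma A.2, chosen as a function of the transcript. Let $\mathrm{Bad}$ be the sum of $Z_A$ over the blocks $A\subseteq S$ that are bad for $U$.

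**Lemma A.3.** $\mathbb E[\mathrm{Bad}]\le\sqrt{2\delta k(\lambda+2)}$.

*Proof.* Fix sets $U'\subseteq S'$ of sizes $u$ and $k$. Let $\mathrm{Bad}'$ be the sum of $Z_A$ over the blocks $A\subseteq S'$ that are bad for $U'$, and let $V'$ be the sum of their variances. Whether a block is bad is determined before it is seen. So (F4) gives $\mathbb E\exp(\theta\,\mathrm{Bad}'-\theta^2V'/2)=1$.

There are at most $\binom Nk2^k\le e^{k(\lambda+2)}$ pairs $(S',U')$, and the pair $(S,U)$ has $V'\le\delta$. Summing over all pairs gives $\mathbb Ee^{\theta\,\mathrm{Bad}}\le e^{k(\lambda+2)}e^{\theta^2\delta/2}$. Now apply (F1). ∎

We next handle the remaining blocks. A *code* is a pair $c=(U',J)$, where $U'$ is a set of $u$ segments and $J\subseteq[upM]$ has size at most $k$. Let $j_1,j_2,\dots$ be the entries of the marked list of $U'$ at the positions in $J$. We call this the *sublist* of $c$. It grows by appending elements during the run.

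For each code we fill an array $Y^c(B,i)$, indexed by $B\subseteq[k-1]$ and $i\in\mathcal N$, as follows.

1. Suppose that a block $A$ is about to be revealed and at most one of its elements is outside the current sublist. Let $i$ be that element. If there is none, let $i$ be the element of $A$ that comes last in the sublist.
2. Write $A\setminus\{i\}=\{j_b:b\in B\}$. If $B\subseteq[k-1]$, set $Y^c(B,i)=Z_A$.
3. After the run, fill every empty cell $(B,i)$ with a fresh independent Gaussian of variance $v_{|B|+1}$.

A cell determines its block, so no cell is filled twice. Moreover, each cell is selected before its content is seen. Applying (F4) to arbitrary linear combinations of the cells shows that, **for every fixed code, the entries of $Y^c$ are independent centered Gaussians with variances $v_{|B|+1}$.**

For distinct $i_1,\dots,i_k$, define
$$W^c(i_1,\dots,i_k)=\sum_{l=1}^kT_{i_l}(l),\qquad T_i(l)=\sum_{B\subseteq[l-1]}Y^c(B,i).$$
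Let $X^c$ be the maximum of $W^c$ over all such sequences. Each $W^c$ has variance $\sum_l\sigma_l^2=1$, so $X^c-\mathbb EX^c$ is $1$-subgaussian by (F2).

**Lemma A.4.** *If $z=\sqrt{2(\lambda+\ln u)}\ge1$, then*
$$\mathbb EX^c\le\sqrt k\,\Big[z\big(R+k^{-1/2}+\sqrt{\bar d}/u\big)+\sqrt{\bar d}\Big].$$

*Proof.* For each $i$, the process $l\mapsto T_i(l)$ has independent Gaussian increments and variance $\sigma_l^2$. Round $\sigma_l$ up to a multiple $\bar\sigma_l$ of $\sigma_k/u$, and let $\Gamma_i=\max_lT_i(l)/\bar\sigma_l$. There are at most $u$ rounded values. Doob's maximal inequality, applied to each, gives $\Pr[\Gamma_i\ge y]\le ue^{-y^2/2}$ for $y>0$. Hence $\mathbb E(\Gamma_i-z)_+\le ue^{-z^2/2}=k/N$.

Since the $i_l$ are distinct and $\bar\sigma_l\le\sigma_k$,
$$X^c\le z\sum_l\bar\sigma_l+\sigma_k\sum_{i\in\mathcal N}(\Gamma_i-z)_+ .$$
Thus $\mathbb EX^c\le z\big(\sum_l\sigma_l+k\sigma_k/u\big)+k\sigma_k$, and Observation 3.2 completes the proof. ∎

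Now let $c^*=(U,J)$, where $J$ is the set of positions of elements of $S$ in the final marked list of $U$. Order $S$ as $s_1,\dots,s_k$, with the marked elements first and in list order. Then $j_b=s_b$ whenever $j_b$ exists. At any time, an element of $S$ is in the sublist exactly when it is marked.

Take a nonempty $A\subseteq S$. Let $s_l$ be its last element, and write the others as $\{s_b:b\in B\}$ with $B\subseteq[l-1]$. The map $A\mapsto(B,s_l)$ is a bijection onto the cells summed in $W^{c^*}(s_1,\dots,s_k)$.

Suppose that $A$ is revealed and not bad. An element of $A$ that is unmarked at that moment comes after all the marked ones, so it must be $s_l$. Therefore the cell $(B,s_l)$ receives $Z_A$. In every other case the cell receives a fresh Gaussian, because no other block can be placed in it. By (1),
$$f(S)=W^{c^*}(s_1,\dots,s_k)+\mathrm{Bad}+\rho\ \le\ \max_cX^c+\mathrm{Bad}+\rho .\tag{2}$$
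Here $\rho$ is the sum of the unrevealed $Z_A$ with $A\subseteq S$, minus the fresh Gaussians that were used. Given the transcript, $\rho$ is a centered Gaussian of variance at most $2$.

The number of codes is at most $N^u(eupM/k)^k$. For fixed $u$, its logarithm is at most $(\mu+o(1))k\lambda$, since $\ln N=\lambda+\ln k=o(k\lambda)$. Taking expectations in (2) and using (F1) with Lemmata A.3 and A.4 gives
$$\frac{\mathbb Ef(S)}{\sqrt{2k\lambda}}\le R+\frac{\sqrt{\bar d}}u+\sqrt\mu+\frac{\sqrt{\bar d}}{u^{1/4}}+o(1).$$
Since $u$ is an arbitrarily large constant, the theorem follows from Lemma 3.1. ∎

### A.3 Proof of Theorem 4.2

Again we may assume that the algorithm is deterministic. By Gram–Schmidt, we may assume that its queries $h_1,\dots,h_Q$ are orthonormal. Each answer $\eta_t$ is then a standard Gaussian given the past. For any vector $\varphi$, the conditional mean of $G(\varphi)$ given the transcript is $\sum_t\langle h_t,\varphi\rangle\eta_t$.

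**Lemma A.5.** *Let $\{\varphi(S)\}$ be a finite family of unit vectors. Suppose that, for every $j\ge1$ and every orthogonal projection $\Pi$ of rank at most $Q$, at most $n_j$ indices $S$ satisfy $\|\Pi\varphi(S)\|^2>2^{-j}$. Then*
$$\mathbb E\max_S\sum_t\langle h_t,\varphi(S)\rangle\eta_t\le\sum_{j\ge1}2\sqrt{2^{-j}\ln(n_j+1)} .$$

*Proof.* Let $V_t(S)=\sum_{t'\le t}\langle h_{t'},\varphi(S)\rangle^2$. This quantity is known before $\eta_t$ is seen. Let $M_j(S)$ be the sum of $\langle h_t,\varphi(S)\rangle\eta_t$ over the steps with $2^{-j}<V_t(S)\le2^{1-j}$. The sum in the lemma equals $\sum_jM_j(S)$.

Fix $j$. Number the indices $S$ in the order in which $V_t(S)$ first exceeds $2^{-j}$, breaking ties by a fixed rule. At most $n_j$ indices receive a number, and all others have $M_j(S)=0$.

Let $M_{j,r}$ be $M_j$ of the $r$-th index, or $0$ if there is none. The $r$-th index is known before any answer contributing to $M_{j,r}$ is seen. Thus $M_{j,r}=\sum_t\alpha_t\eta_t$, where each $\alpha_t$ is determined by the past and $\sum_t\alpha_t^2\le2^{1-j}$. By (F4), it is $2^{(1-j)/2}$-subgaussian.

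Finally, $\max_SM_j(S)\le\max\{0,M_{j,1},\dots,M_{j,n_j}\}$. Apply (F1) and sum over $j$. ∎

Let $I$ be a set of degrees, all at least $D$, with $b=\sum_{d\in I}a_d>0$. For $|S|=k$, define the unit vector
$$\varphi(S)=\big(\sqrt{a_d/b}\;x_S^{\otimes d}\big)_{d\in I}.$$
The degrees in $I$ contribute $\sqrt b\,G(\varphi(S))$ to $f(S)$.

**Lemma A.6.** *Let $\delta\in(0,1]$, and let $\Pi$ be an orthogonal projection of rank at most $Q$. The number of $k$-sets with $\|\Pi\varphi(S)\|^2>\delta$ is at most*
$$\exp\Big(D\ln N+\frac{14k}D\ln\frac4\delta\,\ln(N+1)+\frac{4k}D\ln\frac{16Q}{\delta^2}+6k\Big).$$

*Proof.* We first replace the subspace by a set of tuples. For $e\in\mathcal N^D$, let $\Pi_e$ be the projection onto the sequences of tensors of the form $x_{e_1}\otimes\dots\otimes x_{e_D}\otimes(\cdot)$, in all degrees at least $D$. These projections are mutually orthogonal. We have $\varphi(S)=\sum_{e\in S^D}\Pi_e\varphi(S)$, and each term has norm $k^{-D/2}$.

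The nonnegative numbers $\omega(e)=\operatorname{tr}(\Pi\,\Pi_e)$ sum to at most $Q$. Hence
$$H=\{e:\omega(e)\ge\delta/(4k^D)\}\qquad\text{satisfies}\qquad|H|\le4Qk^D/\delta .$$
Let $S$ be one of the sets being counted, and put $\psi=\Pi\varphi(S)/\|\Pi\varphi(S)\|$. Since $\psi$ is a unit vector in the range of $\Pi$, we have $\|\Pi_e\psi\|^2\le\omega(e)$. Using this bound outside $H$, and Cauchy–Schwarz inside $H$,
$$\sqrt\delta<\langle\psi,\varphi(S)\rangle\le k^{-D/2}\sum_{e\in S^D}\|\Pi_e\psi\|\le\frac{\sqrt\delta}2+k^{-D/2}\sqrt{|H\cap S^D|}.$$
Therefore $|H\cap S^D|\ge\delta k^D/4$.

Next we reduce to a single coordinate. Let $q$, $r$ and $\upsilon$ be the uniform distributions on $H$, $H\cap S^D$ and $S$, respectively. Put
$$\theta_1=\frac2D\ln\frac4\delta,\qquad\theta_2=\frac2D\ln\frac{16Q}{\delta^2}.$$
The bounds above give $\mathrm{KL}(r\|\upsilon^{\otimes D})\le D\theta_1/2$ and $\mathrm{KL}(r\|q)\le D\theta_2/2$.

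For a prefix $y$ of length less than $D$, let $r_y$ and $q_y$ be the conditional laws of the next coordinate. Draw the length uniformly and the prefix from $r$. By the chain rule, the mean of $\mathrm{KL}(r_y\|\upsilon)/\theta_1+\mathrm{KL}(r_y\|q_y)/\theta_2$ is at most $1$. So some $y$ satisfies
$$\mathrm{KL}(r_y\|\upsilon)\le\theta_1\qquad\text{and}\qquad\mathrm{KL}(r_y\|q_y)\le\theta_2 .$$

Split $S$ into $S_0=\{i\in S:r_y(i)<1/(2k)\}$ and $S_1=S\setminus S_0$. Each divergence is a sum of nonnegative terms $\Phi(s,t)=s\ln(s/t)-s+t$. The function $\Phi(\cdot,t)$ decreases on $[0,t]$ and increases afterwards.

Every $i\in S_0$ contributes at least $\Phi(\frac1{2k},\frac1k)>\frac1{7k}$ to the first divergence. Hence $|S_0|\le7k\theta_1$.

Every $i\in S_1$ contributes at least $\frac1{2k}\ln\frac1{2ek\,q_y(i)}$ to the second, where $e$ now denotes Euler's number. Indeed, this follows from monotonicity if $q_y(i)\le1/(2k)$, and otherwise the expression is negative. Hence
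$$\prod_{i\in S_1}2ek\,q_y(i)\ge e^{-2k\theta_2}.$$
The sum of this product over all subsets of $\mathcal N$ is $\prod_i(1+2ek\,q_y(i))\le e^{2ek}\le e^{6k}$. Also, $q_y$ depends only on $\Pi$ and $y$. So for each $y$ there are at most $e^{2k\theta_2+6k}$ choices of $S_1$.

There are at most $N^D$ choices of $y$ and $(N+1)^{7k\theta_1}$ choices of $S_0$. Multiplying the three counts proves the lemma. ∎

Let $D^*$ be the largest power of two not exceeding $\min\{\sqrt k,\ln N\}$. Partition the degrees into the bands $[D,2D)$ for $D=1,2,4,\dots,D^*/2$, and a final band $[D^*,\infty)$. Let $b_D$ be the sum of $a_d$ over the band starting at $D$.

For $D\le D^*$, both $D\ln N$ and $k$ are at most $(k/D)\ln N$. Lemma A.6 therefore gives $\ln(n_j+1)=O\big(j\,(k/D)\ln(QN)\big)$ for each band. Applying Lemma A.5 to each band and using $b_{D^*}\le1$,
$$\mathbb Ef(S)\le O\big(\sqrt{k\ln(QN)}\big)\cdot\Big(\sum_{D<D^*}\sqrt{b_D/D}+\frac1{\sqrt{D^*}}\Big).$$

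It remains to compare the sum with $R$. The intervals $[1-\frac1{2D},1-\frac1{4D})$ are disjoint. For $t$ in such an interval and $D\le d<2D$,
$$d\,t^{d-1}\ge D\Big(1-\frac1{2D}\Big)^{2D-1}\ge D/e .$$
So $\xi'\ge b_DD/e$ on this interval, and it contributes at least $\sqrt{b_D/D}/(4\sqrt e)$ to $R$. Hence $\sum_{D<D^*}\sqrt{b_D/D}\le4\sqrt e\,R$. Finally, $1/\sqrt{D^*}\le\sqrt2\,\big(k^{-1/4}+(\ln N)^{-1/2}\big)$. The statement about the ratio follows from Lemma 3.1. ∎

### A.4 Proof of Theorem 5.1

The resource bounds hold because only the best segment of the current window has to be kept.

Fix $l$. Condition on all blocks contained in the union of the pads and the first $l-1$ windows. They determine the current set $S$ and all earlier gains. By (1), every $i$ in window $l$ has
$$\mathrm{score}(i)=C_l+g(i\mid S)+\frac1m\sum_{a=1}^m\zeta_{i,a}.$$
Here $C_l$ does not depend on $i$. The term $\zeta_{i,a}$ is the sum of $Z_A$ over the sets $A\subseteq S\cup\{i\}\cup P_a[k-l]$ that contain $i$ and meet $P_a[k-l]$. It has variance $\sigma_k^2-\sigma_l^2$.

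The variables $g(i\mid S)$ and $\zeta_{i,a}$, over all $i$ and $a$, use disjoint families of blocks. None of these blocks was conditioned on. So the variables are independent centered Gaussians.

Put $\tau_l^2=\sigma_l^2+(\sigma_k^2-\sigma_l^2)/m$ and $\eta_i=(\mathrm{score}(i)-C_l)/\tau_l$. The $\eta_i$ are independent standard Gaussians, and
$$g(i\mid S)=\frac{\sigma_l^2}{\tau_l}\,\eta_i+\eta_i',$$
where $\eta_i'$ is a centered Gaussian of variance $\sigma_l^2-\sigma_l^4/\tau_l^2$, independent of all scores in the window. The selected segment therefore has expected gain
$$E_w\frac{\sigma_l^2}{\tau_l}\ge E_w\frac{\sigma_l^2}{\sigma_l+\sigma_k/\sqrt m}\ge E_w\Big(\sigma_l-\frac{\sigma_k}{\sqrt m}\Big).\tag{3}$$
Summing over $l$ and applying Observation 3.2 gives the bound on the mean.

By (F2), the selected gain minus its mean is $\sigma_l$-subgaussian. Its conditional law does not depend on the past, so the $k$ gains are independent. Hence $f(S)-\mathbb Ef(S)$ is $1$-subgaussian, and in particular has variance at most $1$. ∎

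### A.5 Proof of Proposition 5.2

In window $l$, the part of $f(S\cup\{i\})$ that depends on $i$ is a sum over the tuples from $S\cup\{i\}$ that contain $i$. There are $l^d-(l-1)^d$ such tuples of length $d$. Each has coefficient $\sqrt{a_d/l^d}$ in the score and $\sqrt{a_d/k^d}$ in the gain. So the variance of this part, and its covariance with the gain, are
$$V_l=1-\xi\Big(1-\frac1l\Big),\qquad C_l=\xi\Big(\frac l{\sqrt{kl}}\Big)-\xi\Big(\frac{l-1}{\sqrt{kl}}\Big).$$
As in Section A.4, the expected gain is $E_wC_l/\sqrt{V_l}$.

We have $C_l\le\bar d/\sqrt{kl}$ and $V_l\ge1/l$, so $\sqrt k\,C_l/\sqrt{V_l}\le\bar d$. When $l/k\to t>0$, this quantity converges to $\xi'(\sqrt t)/\sqrt{\bar d}$. By bounded convergence and Lemma 3.1, the ratio tends to
$$\bar d^{-1/2}\int_0^1\xi'(\sqrt t)\,dt=\bar d^{-1/2}\sum_da_d\frac{2d}{d+1}.\qquad∎$$

### A.6 Proof of Proposition 5.3

For $s\in(0,1)$, let
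$$\nu=1-\frac{(1-s)\xi'(s)}{1-\xi(s)},\qquad\Lambda=\sqrt{(1-s)(1-\xi(s))}.$$
Strict convexity gives $0<\nu<1$, and $\nu\to0$ as $s\to1$. Fix $s$ with $\nu\le\mu$. Let $m\to\infty$ with $m=(N/k)^{o(1)}$.

Run Algorithm 1 for $l=\lfloor sk\rfloor$ windows, obtaining a set $S_l$. By (3), these windows contribute at least $\big(\int_0^s\sqrt{\xi'}-o(1)\big)\sqrt{2k\lambda}$.

Cut each of the other $r=k-l$ windows into $\lfloor w^\nu\rfloor$ pieces of $\lfloor w^{1-\nu}\rfloor$ segments. From each piece, store the best segment according to the score of step $l+1$. Return the best completion of $S_l$ that uses one stored segment from each of these windows.

For a completion $T$, let $Y(T)$ be the sum of $Z_A$ over $A\subseteq S_l\cup T$ with $|A\cap T|\ge2$. The output is at least as good as the completion $T^*$ that maximizes $Y$.

No score uses the blocks in $Y$. Index $Y$ by the choice of one piece per window. Given all blocks used by the scores, it is a centered Gaussian process with the fixed convex covariance
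$$c(j)=\xi\Big(\frac{l+j}k\Big)-\xi\Big(\frac lk\Big)-j\sigma_{l+1}^2 .$$
Since $c(r)\to\nu(1-\xi(s))$, Lemma A.1 gives $\mathbb EY(T^*)\ge(\nu\Lambda-o(1))\sqrt{2k\lambda}$.

The pieces chosen by $T^*$ are independent of the blocks used by the scores. So (3) applies to each of its elements, and
$$\mathbb E\sum_{i\in T^*}g(i\mid S_l)\ge rE_{\lfloor w^{1-\nu}\rfloor}\Big(\sigma_{l+1}-\frac{\sigma_k}{\sqrt m}\Big)=\big((1-\nu)\Lambda-o(1)\big)\sqrt{2k\lambda}.$$
The ratio is therefore at least $\int_0^s\sqrt{\xi'}+\Lambda-o(1)$. As $\xi'$ is not constant on $[s,1]$, Cauchy–Schwarz gives $\Lambda>\int_s^1\sqrt{\xi'}$. ∎

### A.7 Proof of Theorem 6.1

Write $K_L$ and $\xi_L$ for the kernel and profile at depth $L$. Constants in this section depend on $\kappa$ only.

**Ordered phase.** The function $\kappa$ generates the offspring law of a subcritical Galton–Watson process. Then $\xi_L$ generates the size of generation $L$, conditioned on being positive. Yaglom's theorem states that this conditional law converges to a probability distribution on the positive integers [Athreya and Ney, 1972, Section I.8]. So $\xi_L(1/2)$ has a positive limit. By convexity,
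$$R_L\ge\tfrac12\sqrt{\xi_L'(1/2)}\ge\tfrac12\sqrt{2\xi_L(1/2)}=\Omega(1).$$

**Edge of chaos.** In both cases $\kappa'(1-y)=1-cy^s+O(y^{2s})$ with $c>0$. Here $s=1$ in the smooth case and $s=1/2$ for ReLU. Integrating,
$$h(y)\triangleq1-\kappa(1-y)=y\Big(1-\frac{c}{1+s}\,y^s+O(y^{2s})\Big),$$
and $0<h(y)<y$ on $(0,1]$.

The function $h(y)^{-s}-y^{-s}$ is continuous and positive on $(0,1]$, with a positive limit at $0$. Thus the iterates $y_0=y$, $y_{l+1}=h(y_l)$ satisfy $y_l^{-s}=y^{-s}+\Theta(l)$, uniformly in $y$. In particular, $\sum_ly_l^{2s}=O(1)$ and $1-K_L(0)=\Theta(L^{-1/s})$. Since $K_L'(1)=1$, we get $\bar d_L=\Theta(L^{1/s})$.

The quotient $\kappa'(1-y)/(h(y)/y)^{1+s}$ is $1+O(y^{2s})$ on $(0,1]$. It is bounded away from zero on $(0,1/2]$. Multiplying along the orbit gives
$$K_L'(1-y)=\prod_{l<L}\kappa'(1-y_l)=O\big((y_L/y)^{1+s}\big),$$
with a matching lower bound for $y\le1/2$. The integrand below is decreasing, so restricting it to $y\le1/2$ loses at most a factor of two. Consequently,
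$$R_L=\Theta\Big(L^{1/(2s)}\int_0^1(1+Ly^s)^{-(1+s)/(2s)}\,dy\Big).$$
This is $\Theta(\ln L/\sqrt L)$ for $s=1$ and $\Theta(1/\sqrt L)$ for $s=1/2$.

**Chaotic phase.** Here $\kappa$ has a unique fixed point $t^*\in[0,1)$, and $K_L(0)\le t^*$. Fix $t_1\in(t^*,1)$. By convexity, there are constants $\beta_1<1<\beta_2$ with
$$|\kappa(t)-t^*|\le\beta_1|t-t^*|\ \text{ on }[0,t_1],\qquad1-\kappa(t)\ge\beta_2(1-t)\ \text{ on }[t_1,1].$$
Let $y=\beta_2^{-\lfloor L/2\rfloor}$. Every orbit starting in $[0,1-y]$ enters the invariant interval $[0,t_1]$ within $\lfloor L/2\rfloor$ steps. After $L$ steps it is within $\beta_1^{L/2}$ of $t^*$. Thus $\xi_L(1-y)\le2\beta_1^{L/2}/(1-t^*)$.

Cauchy–Schwarz on $[0,1-y]$ and on $[1-y,1]$ gives $R_L\le\sqrt{\xi_L(1-y)}+\sqrt y=e^{-\Omega(L)}$. Conversely, $R_L\ge\bar d_L^{-1/2}\ge\sqrt{1-t^*}\,\kappa'(1)^{-L/2}$. ∎

### A.8 Proof of Proposition 6.2

Let $\mathbb E'$ denote expectation under the new law. The Donsker–Varadhan inequality states that $\mathbb E'X\le(\Delta+\ln\mathbb Ee^{\theta X})/\theta$ for $\theta>0$. Adjoining independent auxiliary randomness does not change $\Delta$. So whenever the hypothesis of (F1) holds under the original law,
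$$\mathbb E'X\le\sigma\sqrt{2(\ln r+\Delta)}\le\sigma\sqrt{2\ln r}+\sigma\sqrt{2\Delta}.$$

Both $f(OPT)$ and the value returned by PADDED GREEDY are $1$-subgaussian about their means, by (F2) and Section A.4. Their means therefore move by at most $\sqrt{2\Delta}$.

For Theorem 4.1, inequality (2) holds pointwise. After subtracting $\mathbb EX^c$ from its first term, its three terms satisfy the hypothesis of (F1) with $\sigma=1$, $\sqrt\delta$ and $\sqrt2$.

For Theorem 4.2, $f(S)$ is at most the weighted sum of the maxima in Lemma A.5, plus the difference between $f(S)$ and its conditional mean under the original law. That difference is $1$-subgaussian. Since $b_D\le\bar d/D$, the parameters $\sigma$ of the maxima sum to
$$\sum_D\sqrt{b_D}\sum_{j\ge1}2^{(1-j)/2}=O(\sqrt{\bar d}).$$

Thus every bound changes by $O(\sqrt{\bar d\Delta})=o(\sqrt{k\lambda})$, which does not affect the ratios. ∎
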